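\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Wc}{\overrightarrow{\mathcal{W}}}
\newcommand{\Wh}{\widehat{\mathcal{W}}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\disp}{disp}

\begin{document}

\title[Limit theory for the Wasserstein correlation]{The Wasserstein correlation: estimation on Polish spaces and the limit law under independence}
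\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiesel defined the Wasserstein correlation on arbitrary Polish spaces and estimated it on compact subsets of $\R^d$. He left open how to estimate it in general, and what the limit law of his estimator is under independence. We answer both questions. An estimator built from blocks of $m_N$ observations is strongly consistent on all Polish spaces under a first moment. It is asymptotically normal under independence, for all spaces and all marginals, if and only if $m_N=O(\log N)$. On $[0,1]^d$ normality persists for the much larger blocks that give the known convergence rates. Wiesel's own estimator is asymptotically normal under independence in every dimension, for every non-degenerate law of the response, and over the whole range of grids, provided the predictor has a bounded density. The main tool is a lower bound on the fluctuations of an empirical transport cost which needs no regularity of the underlying measure.
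\end{abstract}

\maketitle

\section{Introduction}

Suppose that $(X_1,Y_1),\dots,(X_N,Y_N)$ are independent draws from a law $\pi$ with marginals $\mu$ and $\nu$, and that we wish to quantify how strongly $Y$ depends on $X$. Chatterjee \cite{Ch21} asked for a statistic which
\begin{enumerate}[(i)]
\item is simple,
\item converges to a quantity that equals $0$ exactly under independence and $1$ exactly under functional dependence, and
\item has a simple asymptotic theory under independence.
\end{enumerate}

Wiesel \cite{W} showed that the normalised mean Wasserstein distance between the conditional law of $Y$ and its marginal law is a quantity as in (ii), on every Polish space. His statistical results are narrower. The consistency theorem \cite[Theorem 2.3]{W} presupposes an estimator of $\pi$ that converges in adapted Wasserstein distance, and such an estimator is supplied, from \cite{BBBW}, for compactly supported laws on $\R^d$. Regarding (iii), \cite[Theorem 5.1]{W} shows that the estimator based on a grid of $K$ cells is $O_P(K/\sqrt N)$ under independence. For $d\ge2$ the grid that yields his convergence rates has $K=\sqrt N$, and then this bound carries no information. Estimation on general Polish spaces and the null distribution are the two open problems of \cite[Section 8]{W}. On the basis of simulations, \cite[Appendix B]{W} considers a central limit theorem unlikely.

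In this article we construct one estimator that satisfies (ii) and (iii) on all Polish spaces, whenever the coefficient is defined. We determine exactly which block sizes allow this. We also prove that Wiesel's estimator does satisfy a central limit theorem.

\section{Notation and main results}\label{sec:main}

Let $\X$ and $\Y$ be Polish spaces with compatible metrics $\rho_\X$ and $\rho$. Let $\pi$ be a Borel probability measure on $\X\times\Y$ with marginals $\mu,\nu$ and disintegration $(\pi_x)_{x\in\X}$. We always assume that $\nu$ has a finite first moment and is not a Dirac measure. With $\W$ the $1$-Wasserstein distance on $\Y$, the Wasserstein correlation is
\[
\Wc(\pi)=\frac{1}{\Delta(\nu)}\int\W(\pi_x,\nu)\,\mu(dx),\qquad
\Delta(\nu)=\iint\rho(y,y')\,\nu(dy)\,\nu(dy').
\]

Our estimators are specified by a partition $\mathcal P$ of $[N]=\{1,\dots,N\}$, computed from $X_1,\dots,X_N$, and by points $y_i=\psi_N(Y_i)$, where $\psi_N:\Y\to\Y$ is deterministic. For $B\subseteq[N]$ let $\nu_B$ be the empirical measure of $(y_i)_{i\in B}$, and write $\nu_N=\nu_{[N]}$. We set
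\[
h(B)=|B|\,\W(\nu_B,\nu_N),\qquad T_N=\sum_{B\in\mathcal P}h(B),\qquad
\Wh=\frac{T_N}{N\Delta(\nu_N)},
\]
with the convention $0/0=0$. Product couplings show that $\Wh\in[0,1]$.

Let $b_N$ and $s_N^2$ be the mean and variance of $T_N$ when $y_1,\dots,y_N$ are permuted uniformly at random. They are functions of $\nu_N$ and the block sizes. In particular $b_N=\sum_{B\in\mathcal P}A_{|B|}$, where $A_m$ is the average of $h$ over all $m$-subsets of $[N]$. The standardised estimator is
\[
Z_N=\frac{T_N-b_N}{s_N}.
\]

\begin{definition}[Block estimator]
Fix $o\in\Y$ and integers $m_N\ge2$ with $m_N\to\infty$ and $m_N/N\to0$. Consider the partitions of $[N]$ into $\lfloor N/m_N\rfloor$ blocks, all but at most one of size $m_N$. Let $\mathcal P$ be the first of them, in a fixed enumeration, that minimises
\[
\cost(\mathcal P)=\frac1N\sum_{B\in\mathcal P}|B|\,\big(1\wedge\diam\{X_i:i\in B\}\big).
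\]
Put $y_i=Y_i$ if $\rho(Y_i,o)\le N^{1/3}$, and $y_i=o$ otherwise.
\end{definition}

All block sizes lie in $[m_N,2m_N)$. On a bounded space the truncation has no effect for large $N$.

\begin{theorem}\label{thm:polish}
The block estimator has the following properties.
\begin{enumerate}[(i)]
\item For every $\pi$ we have $\Wh\to\Wc(\pi)$ almost surely. If $\pi\neq\mu\otimes\nu$, then $Z_N\to\infty$ almost surely.
\item If $m_N=O(\log N)$ and $\pi=\mu\otimes\nu$, then $Z_N\Rightarrow\mathcal N(0,1)$.
\item If $\limsup m_N/\log N=\infty$, there are a compact metric space $\Y$ and a law $\nu$ on it such that, for every $\mu$ and $\pi=\mu\otimes\nu$, a subsequence of $Z_N$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

Write $\Phi$ for the standard normal distribution function. With $m_N\sim\log N$, rejecting when $Z_N>\Phi^{-1}(1-\alpha)$ is thus a test of independence of asymptotic size exactly $\alpha$ which is consistent against every alternative.

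\begin{definition}[Grid estimator]
Let $\X=\Y=[0,1]^d$ with the Euclidean metric, and divide $[0,1]^d$ into $K=K_N$ congruent cubes $G$. Let $\mathcal P$ consist of the non-empty sets $\{i:X_i\in G\}$, and let $y_i$ be the centre of the cube containing $Y_i$.
\end{definition}

Here $\Wh$ is precisely the plug-in estimator of \cite[Section 4]{W}.

\begin{theorem}\label{thm:grid}
Consider the grid estimator, and let $\pi=\mu\otimes\nu$.
\begin{enumerate}[(i)]
\item If $\mu$ has a bounded density, there is $C=C(d,\mu,\nu)$ such that for $2\le K\le N/2$
\[
\sup_{t\in\R}|\P(Z_N\le t)-\Phi(t)|\le C(\log K)^{-1/6}.
\]
\item Let $d=1$, let $\mu$ be non-atomic, and let $K\to\infty$ with $K=o(\sqrt N)$. Put $\zeta=\Delta(\nu)^{-1}\int_0^1|\mathbb B(F(t))|\,dt$, where $F$ is the distribution function of $\nu$ and $\mathbb B$ is a Brownian bridge. Then
\[
\sqrt N\,\Wh-\E[\zeta]\sum_G\sqrt{\mu(G)}\ \Rightarrow\ \mathcal N(0,\Var\zeta).
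\]
\end{enumerate}
\end{theorem}

Logarithmic blocks give slow convergence. On the cube one does not have to choose between normality and speed, and no condition on $\mu$ is needed.

\begin{theorem}\label{thm:cube}
Consider the block estimator with $\Y=[0,1]^d$.
\begin{enumerate}[(i)]
\item Suppose that $d=1$ or $m_N=o(\sqrt{N\log N})$. If $\pi=\mu\otimes\nu$, then $Z_N\Rightarrow\mathcal N(0,1)$.
\item Take $m_N=\lceil N^{2/3}\rceil$ if $d=1$ and $m_N=\lceil N^{1/2}\rceil$ if $d\ge2$, so that (i) applies. If $\X=[0,1]^d$ and $x\mapsto\pi_x$ is Lipschitz with respect to $\W$, then
\[
\E\big|\Wh-\Wc(\pi)\big|\le C\cdot
\begin{cases}
N^{-1/3}&d=1,\\
N^{-1/4}\sqrt{\log N}&d=2,\\
N^{-1/(2d)}&d\ge3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Section \ref{sec:lit} places these results in the literature. Consistency is proved in Section \ref{sec:cons}, the null distribution is treated in Section \ref{sec:null}, and the rates in Section \ref{sec:rates}. Section \ref{sec:out} lists what remains open. The longer proofs are in the appendix.

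\section{Discussion and related literature}\label{sec:lit}

Theorem \ref{thm:grid}(ii) covers the regime $K=o(\sqrt N)$ of \cite[Theorem 5.1]{W} and replaces its bound by a limit law. For uniform marginals everything is explicit. In this paragraph $\pi$ is the circle constant. The first two moments of $\int_0^1|\mathbb B|$ are $\sqrt{\pi/32}$ and $7/60$, see \cite{Sh}, and $\Delta(\nu)=1/3$. Hence
\[
\sqrt N\,\Wh-3\sqrt{\pi K/32}\ \Rightarrow\ \mathcal N\Big(0,\frac{21}{20}-\frac{9\pi}{32}\Big).
\]
The limiting standard deviation of $T_N/\sqrt N$ is about $0.136$. The simulations in \cite[Appendix B]{W} divide by $1-2/\pi\approx0.363$, a constant that comes from a comparison with the $L^1$ statistic of Gretton and Gy\"orfi \cite{GG}. The narrow histograms reported there are therefore compatible with a Gaussian limit.

Consistency has been extended in several ways since \cite{W}; see \cite{CL} for a survey. Acciaio and Hou \cite{AH} prove convergence of adapted empirical measures on all of $\R^d$. Nies, Staudt and Munk \cite{NSM} obtain the numerator of $\Wc$ as a limit of their transport dependency on Polish spaces. Borgonovo, Figalli, Plischke and Savar\'e \cite{BFPS} prove consistency of partition estimators for transport-based sensitivity indices. Grouping the observations by their predictor is thus an established idea, and the proof of Theorem \ref{thm:polish}(i) follows the classical pattern of Stone \cite{St}. Ansari and Wiesel \cite{AW} obtain the rate $N^{-1/3}$ for related copula-based estimators. The exponents in Theorem \ref{thm:cube}(ii) are those of \cite[Theorem 6.2]{W}, and the smaller logarithm for $d=2$ comes from \cite{BL}. The point of Theorem \ref{thm:cube} is that these rates and the Gaussian limit hold for the same estimator.

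The closest work on the null distribution is by Borgonovo, Figalli, Ghosal, Plischke and Savar\'e \cite{BFGPS}. They study convex measures of association and prove a central limit theorem under independence for partition estimators. We have not been able to compare its hypotheses with ours in detail, and claim no priority for special cases that it may cover. Our contributions are the sharp threshold on Polish spaces and the Euclidean results for arbitrary $\nu$ and all grids. By Theorem \ref{thm:polish}(iii), normality for large blocks cannot follow from convexity and boundedness alone. It depends on the geometry of $\Y$.

Proposition \ref{prop:clt} below is a non-linear relative of Hoeffding's combinatorial central limit theorem \cite{H51}. It reduces our problem to a variance lower bound. Obtaining such bounds from a small change of measure is a classical idea, which Chatterjee \cite{Ch19} developed for Euclidean optimisation problems with regular densities. Feng \cite{Fe} uses the Hoeffding decomposition and close pairs of points to bound the variance of the quadratic matching cost on the flat torus from below. We need a bound for an arbitrary finite population, and for the non-linear part of the variance. The use of dyadic cubes for transport costs is standard, see \cite{FG}.

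\section{Consistency of the block estimator}\label{sec:cons}

A list of points of the cube is in \emph{dyadic order} if the points of each dyadic cube are consecutive. Sorting lexicographically by dyadic address produces such an order.

\begin{lemma}\label{lem:cost}
Almost surely $\cost(\mathcal P)\to0$. If $\X=[0,1]^d$, then $\cost(\mathcal P)\le C_d(m_N/N)^{1/d}$.
\end{lemma}

\begin{proof}
Split $\X$ into Borel sets $E_0,\dots,E_L$ with $\mu(E_0)\le\eps$ and $\diam E_l\le\eps$ for $l\ge1$. List the sample set by set, and cut the list into runs of the prescribed sizes. At most $L$ runs meet more than one set. Hence
\[
\cost(\mathcal P)\le\eps+N^{-1}\#\{i:X_i\in E_0\}+2Lm_N/N,
\]
and the first claim follows from the strong law.

For $d=1$ cut the sorted sample into runs; their diameters sum to at most $1$. For $d\ge2$ use the dyadic order. At most $2^{jd}$ runs fail to lie in a single dyadic cube of side $2^{-j}$. The diameters therefore sum to at most $C_d\sum_j2^{-j}\min(2^{jd},N/m_N)\le C_d(N/m_N)^{1-1/d}$.
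\end{proof}

Minimality of $\mathcal P$ is used only through this lemma. On the cube it is thus enough to sort and cut.

\begin{proof}[Proof of Theorem \ref{thm:polish}(i)]
Let $\theta=\int\W(\pi_x,\nu)\,\mu(dx)$. By the triangle inequality,
\begin{equation}\label{eq:basic}
\Big|\frac{T_N}N-\frac1N\sum_{i}\W(\pi_{X_i},\nu)\Big|
\le\W(\nu_N,\nu)+\frac1N\sum_{B\in\mathcal P}\sum_{i\in B}\W(\nu_B,\pi_{X_i}).
\end{equation}
The average on the left tends to $\theta$ almost surely.

Fix $\eps>0$ and a Borel map $q:\Y\to\Y$ with finite range such that $\int\rho(y,q(y))\,\nu(dy)\le\eps$. The first moment gives $N^{-1}\sum_i\rho(y_i,Y_i)\to0$ almost surely. By the strong law, almost surely
\begin{equation}\label{eq:quant}
\limsup_N\frac1N\sum_i\rho(y_i,q(Y_i))\le\eps,\qquad
\limsup_N\frac1N\sum_i\W(\pi_{X_i},q_\#\pi_{X_i})\le\eps .
\end{equation}
For measures on the range of $q$, the distance $\W$ is at most a constant times the $\ell^1$ distance of the weights. It follows that $\limsup\W(\nu_N,\nu)\le2\eps$ and that $A_m/m\le2N^{-1}\sum_i\rho(y_i,q(Y_i))+C_qm^{-1/2}$. Since $\eps$ is arbitrary, almost surely
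\begin{equation}\label{eq:Asmall}
\W(\nu_N,\nu)\to0,\qquad\max_{m_N\le m\le N}A_m/m\to0 .
\end{equation}

We turn to the last term in \eqref{eq:basic}. Fix $z$ in the range of $q$, and put $\xi_i=1_{\{q(Y_i)=z\}}$ and $p(x)=\pi_x(q=z)$. Denote the averages of $\xi_i$ and $p(X_i)$ over $B$ by $\xi_B$ and $p_B$. By \eqref{eq:quant} it suffices to show that
\[
\frac1N\sum_B|B|\,|\xi_B-p_B|\to0\qquad\text{and}\qquad\frac1N\sum_B\sum_{i\in B}|p_B-p(X_i)|\to0
\]
almost surely. Given the $X_i$, the first sum has mean at most $m_N^{-1/2}$. By the bounded differences inequality it exceeds its mean by $N^{-1/4}$ with probability at most $e^{-2\sqrt N}$, so the Borel--Cantelli lemma applies. For every Lipschitz $g:\X\to[0,1]$, the second sum is at most
\[
\frac2N\sum_i|p-g|(X_i)+(1\vee\mathrm{Lip}\,g)\cost(\mathcal P).
\]
This tends to $2\|p-g\|_{L^1(\mu)}$, which can be made arbitrarily small.

Thus $T_N/N\to\theta$. Since $|\Delta(\nu_N)-\Delta(\nu)|\le2\W(\nu_N,\nu)$, we obtain $\Wh\to\Wc(\pi)$. If $\pi\ne\mu\otimes\nu$, then $\theta>0$, while $b_N/N\to0$ by \eqref{eq:Asmall}. In particular $s_N>0$ eventually. Proposition \ref{prop:clt} below gives $s_N\le CN^{5/6}$, so $Z_N\to\infty$.
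\end{proof}

\section{The limit law for independent marginals}\label{sec:null}

Let $\pi=\mu\otimes\nu$, and condition on $X_1,\dots,X_N$ and on $\nu_N$. Then $T_N$ is distributed as $\sum_kh(B_k)$, where the points $y_1,\dots,y_N$ are fixed and $(B_1,\dots,B_L)$ is a uniformly random partition of $[N]$ with given sizes $m_1,\dots,m_L$. We work in this model up to and including Corollary \ref{cor:euclid}. Put
\[
M=\max_km_k,\qquad D=\max_{i,j}\rho(y_i,y_j),\qquad
\mathrm{Kol}=\sup_t|\P(Z_N\le t)-\Phi(t)|.
\]

Let $B$ be a uniform $m$-subset of $[N]$. For $\alpha\in\R^N$ write $\alpha(B)=\sum_{i\in B}\alpha(i)$, and call the functions $B\mapsto a+\alpha(B)$ \emph{affine}. Orthogonal projection in $L^2$ gives
\begin{equation}\label{eq:decomp}
h(B)=A_m+\alpha_m(B)+r_m(B),\qquad\sum_i\alpha_m(i)=0,
\end{equation}
with $r_m$ orthogonal to all affine functions. We set
\[
\sigma_m^2=\E\,r_m(B)^2 .
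\]
When all blocks have size $m$, the linear terms cancel in $T_N$. This is why $\sigma_m^2$ matters, rather than the full variance of $h$.

\begin{proposition}\label{prop:clt}
There is an absolute constant $C$ such that, in every metric space and for $M\le N/2$,
\[
s_N^2\le CND^2,\qquad\mathrm{Kol}\le C\left(\frac{MD^2}{\sum_k\sigma_{m_k}^2}\right)^{1/6}.
\]
\end{proposition}

We have two lower bounds on $\sigma_m$. The first holds in every metric space.

\begin{lemma}\label{lem:tail}
Suppose that $N^{-2}\sum_{i,j}|f(y_i)-f(y_j)|\ge\delta>0$ for some $1$-Lipschitz $f$, and let $1\le m\le N/2$. There are $c,c',C>0$, depending only on $\delta$, such that $A_m\ge c\sqrt m$ and
\[
\sigma_m^2\ge c\,m\exp(-CA_m^2/m)\qquad\text{whenever }A_m\le c'm .
\]
\end{lemma}

The second is specific to finite dimension, and is the main step towards Theorems \ref{thm:grid}(i) and \ref{thm:cube}(i).

\begin{theorem}\label{thm:var}
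Let $y_1,\dots,y_N\in[0,1]^d$ take at most $J$ distinct values, and let $\Delta(\nu_N)\ge\delta>0$. There is $c=c(d,\delta)>0$ with the following property. If $m\ge2$, $u=m\wedge J$ and $m^2u\le cN^2$, then
\[
\sigma_m^2\ge c\,\frac{A_m^2}{u}\qquad\text{and}\qquad\sigma_m^2\ge c\,m\,\frac{\log u}{u}.
\]
If $d=1$, then $\sigma_m^2\ge cm$ for all $2\le m\le cN$.
\end{theorem}

The proof shows that replacing one sample point by a copy of another raises the expected cost by at least $cA_m/m$. This duplication can be imitated by a change of measure which favours close pairs and preserves the means of affine functions. Only $r_m$ can then account for the increase. Proposition \ref{prop:clt}, Lemma \ref{lem:tail} and Theorem \ref{thm:var} are proved in the appendix.

\begin{corollary}\label{cor:euclid}
Let the $y_i$ be as in Theorem \ref{thm:var}, and suppose that there are at most $N/2$ blocks. Put $U=M\wedge J$ and $\eps=MU/(N\log U)$. Then $\mathrm{Kol}\le C(d,\delta)\,\eps^{1/6}$. For $d=1$ this also holds with $\eps=M/N$.
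\end{corollary}

\begin{proof}
We have $U\ge2$, and we may assume that $\eps$ is small. Then $M\le N/2$ and $M^2U/N^2=\eps^2(\log U)^2/U\le\eps^2$. Theorem \ref{thm:var} gives $\sigma_m^2\ge cm(\log U)/U$ for $2\le m\le M$. At least $N/2$ indices lie in blocks of size at least $2$, so $\sum_k\sigma_{m_k}^2\ge cM/\eps$. Now apply Proposition \ref{prop:clt}. For $d=1$ use $\sigma_m^2\ge cm$ instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polish}(ii)]
Take $f=\rho(\cdot,z)$ with $z\in\operatorname{supp}\nu$. This function is not $\nu$-a.s.\ constant. By \eqref{eq:Asmall}, almost surely Lemma \ref{lem:tail} applies for all large $N$ with a fixed $\delta$, and $A_m^2/m=o(m)=o(\log N)$ uniformly in $m_N\le m<2m_N$. Hence $\sum_k\sigma_{m_k}^2\ge N^{1-o(1)}$. On the other hand $MD^2\le8m_NN^{2/3}$. So $\mathrm{Kol}\to0$ almost surely by Proposition \ref{prop:clt}, and dominated convergence removes the conditioning.
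\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}(i)]
We may assume that $K$ is large. By the inequalities of Chebyshev and Bernstein, with probability at least $1-C/N$ we have $\Delta(\nu_N)\ge\Delta(\nu)/2$ and $M\le C(N/K+\log N)$. On this event apply Corollary \ref{cor:euclid} with $J=K$. If $K\le\sqrt N$, then $K\le N/K\le M\le CN/K$, so $U=K$ and $\eps\le C/\log K$. If $K>\sqrt N$, then $2\le U\le M\le C\sqrt N$, so $\eps\le C/\log N\le C/\log K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}(i)]
Almost surely $\Delta(\nu_N)\to\Delta(\nu)$. Apply Corollary \ref{cor:euclid} with $J=N$. For $d=1$ we have $M/N\to0$. If $m_N=o(\sqrt{N\log N})$, then $M^2/(N\log M)\to0$.
\end{proof}

Theorems \ref{thm:polish}(iii) and \ref{thm:grid}(ii) are proved at the end of the appendix.

\section{Convergence rates under Lipschitz kernels}\label{sec:rates}

Let $R(m)$ equal $m^{-1/2}$ for $d=1$, $(\log(m+1)/m)^{1/2}$ for $d=2$, and $m^{-1/d}$ for $d\ge3$. By \cite{BL}, the expected Wasserstein distance between any law on $[0,1]^d$ and the empirical measure of $m$ independent draws from it is at most $C_dR(m)$.

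\begin{proof}[Proof of Theorem \ref{thm:cube}(ii)]
We may assume that $N$ is so large that $y_i=Y_i$. Condition on the predictors and fix $i\in B\in\mathcal P$. Independently for each $j\in B$, couple $Y_j$ optimally with a variable of law $\pi_{X_i}$. This shows that the conditional mean of $\W(\nu_B,\pi_{X_i})$ is at most $C\diam\{X_j:j\in B\}+CR(m_N)$. By \eqref{eq:basic} and Lemma \ref{lem:cost},
\[
\E|T_N/N-\theta|\le C\big((m_N/N)^{1/d}+R(m_N)\big).
\]
Since $\Wh\in[0,1]$, we have $\Delta(\nu)|\Wh-\Wc(\pi)|\le|T_N/N-\theta|+2\W(\nu_N,\nu)$. Inserting $m_N$ gives the claim.
\end{proof}

\section{Outlook}\label{sec:out}

We do not expect the logarithmic error in Theorem \ref{thm:grid}(i) to be sharp. A bound $\sigma_m^2\ge m^{c}$, valid for all non-degenerate configurations in the cube, would also enlarge the range of Theorem \ref{thm:cube}(i). For $d\ge2$ the quantities $b_N$ and $s_N$ are computed from the data, for instance by simulating permutations, and we have no closed form for them. We have not studied the limit law under a fixed alternative.

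\appendix
\section{Remaining proofs}

For a signed measure $S$ of total mass zero, let $\|S\|=\sup S(f)$, the supremum being over $1$-Lipschitz $f$. Put $e_i=\delta_{y_i}-\nu_N$ and $S_B=\sum_{i\in B}e_i$. By Kantorovich--Rubinstein duality, $h(B)=\|S_B\|$. A \emph{swap} exchanges one element of $B$ with one element of its complement. It changes $h$ by at most $D$.

We use two standard facts about a uniform $m$-subset $B$ of $[N]$.

First, the chain that performs a uniformly random swap $B\to B'$ has spectral gap $N/(m(N-m))$, see \cite{DS}. Thus $\Var g(B)\le\frac m2\E(g(B)-g(B'))^2$. Suppose that $g$ is centred and changes by at most $a$ under a swap. Applying the inequality to $g$ and to $g^2$ gives
\begin{equation}\label{eq:poinc}
\E g^2\le\tfrac12ma^2,\qquad\E g^4\le3ma^2\,\E g^2 .
\end{equation}

Second, let $m\le N/2$ and $m\le n\le N$, and let $R$ be a uniform $n$-set containing $B$. The operator $g\mapsto\E[\E[g(B)\mid R]\mid B]$ acts on the $j$-th eigenspace of the Johnson scheme, $0\le j\le m$, as multiplication by
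\[
\frac{(m)_j(N-n)_j}{(n)_j(N-m)_j}\le\Big(\frac mn\Big)^j ,
\]
where $(\cdot)_j$ is the falling factorial; see \cite[Chapter 6]{GM}. The eigenspace $j=0$ consists of the constants, and $j=0,1$ together span the affine functions. Therefore
\begin{equation}\label{eq:johnson}
\big\|\E[g(B)\mid R]\big\|_2\le
\begin{cases}
\sqrt{m/n}\,\|g\|_2&\text{if $g$ is centred},\\
(m/n)\,\|g\|_2&\text{if $g$ is orthogonal to affine functions}.
\end{cases}
\end{equation}

\subsection{Normal approximation}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Order the blocks so that $m_L=M$. Let $\mathcal F_k=\sigma(B_1,\dots,B_k)$, $R_k=B_k\cup\dots\cup B_L$, $n_k=|R_k|$ and $q_k=m_k/n_k$. For $l\le k$, conditionally on $\mathcal F_{l-1}$, the block $B_k$ is a uniform $m_k$-subset of $R_l$. For $p>1$,
\begin{equation}\label{eq:q}
\sum_kq_k^p\le1+M^{p-1}\int_M^\infty x^{-p}\,dx=\frac p{p-1}.
\end{equation}

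\emph{Step 1: a martingale.} Since $r_m$ is orthogonal to $1_{\{i\in B\}}-1_{\{j\in B\}}$,
\[
\alpha_m(i)-\alpha_m(j)=\E[h\mid i\in B,\,j\notin B]-\E[h\mid j\in B,\,i\notin B]\in[-D,D].
\]
Put $\bar\alpha_k=n_{k+1}^{-1}\sum_{l>k}m_l\alpha_{m_l}$ for $k<L$, and $\bar\alpha_L=0$. On $m_k$-subsets define
\[
g_k=h-A_{m_k}-\bar\alpha_k=r_{m_k}+\alpha_{m_k}-\bar\alpha_k .
\]
This function is centred and changes by at most $2D$ under a swap. Let $v_k^2=\E g_k^2$. Orthogonality and \eqref{eq:poinc} give
\begin{equation}\label{eq:gk}
\sigma_{m_k}^2\le v_k^2\le2m_kD^2,\qquad\E g_k^4\le12MD^2v_k^2 .
\end{equation}
Set $v^2=\sum_kv_k^2$ and $\eta=MD^2/v^2$.

The conditional mean of $\sum_l\alpha_{m_l}(B_l)$ given $\mathcal F_k$ is
\[
\sum_{l\le k}\alpha_{m_l}(B_l)+\bar\alpha_k(R_k)-\bar\alpha_k(B_k).
\]
Its $k$-th martingale increment is therefore $(\alpha_{m_k}-\bar\alpha_k)(B_k)$ minus the conditional mean of this variable given $\mathcal F_{k-1}$. With $G_k=\E[g_k(B_k)\mid\mathcal F_{k-1}]$ and $\xi_k=g_k(B_k)-G_k$, we obtain
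\[
T_N-b_N=\sum_k\xi_k+\Xi,\qquad\Xi=\sum_k\E[r_{m_k}(B_k)\mid\mathcal F_{k-1}] .
\]
By \eqref{eq:johnson}, $\|\Xi\|_2\le\sum_kq_kv_k\le\sqrt2\,v$. Hence $s_N\le(1+\sqrt2)v\le CD\sqrt N$, which is the first claim. H\"older's inequality and \eqref{eq:q} also give
\begin{equation}\label{eq:rem}
\|\Xi\|_2\le\Big(\sum_kq_k^{4/3}\Big)^{3/4}\Big(\sum_kv_k^4\Big)^{1/4}\le C\eta^{1/4}v .
\end{equation}

\emph{Step 2: the conditional variance.} We have
\[
V:=\sum_k\E[\xi_k^2\mid\mathcal F_{k-1}]=v^2+\sum_ku_k-\sum_kG_k^2,\qquad
u_k=\E[g_k(B_k)^2-v_k^2\mid\mathcal F_{k-1}].
\]
For $l\le k$, condition on $\mathcal F_{l-1}$ and use \eqref{eq:johnson} and \eqref{eq:gk}. This yields
\[
\E[u_lu_k]\le12MD^2\,\frac{\sqrt{m_lm_k}}{n_l}\,v_lv_k .
\]
The weighted Hardy inequality \cite[Theorem 332]{HLP} states that
\[
\sum_lm_l\Big(\frac1{n_l}\sum_{k\ge l}m_kx_k\Big)^2\le4\sum_km_kx_k^2 .
\]
Taking $x_k=v_k/\sqrt{m_k}$ and using Cauchy--Schwarz, we find $\|\sum_ku_k\|_2^2\le CMD^2v^2$.

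Next, $G_k$ is a centred function of the uniform $n_k$-set $R_k$. A swap in $R_k$ changes it by at most $2Dq_k$, and $\E G_k^2\le q_kv_k^2$ by \eqref{eq:johnson}. So \eqref{eq:poinc} gives $\E G_k^4\le12MD^2q_k^2v_k^2$. By \eqref{eq:q}, $\sum_k\|G_k^2\|_2\le CD\sqrt M\,v$. Altogether
\[
\E(V/v^2-1)^2\le C\eta,\qquad\sum_k\E(\xi_k/v)^4\le C\eta .
\]

\emph{Step 3: conclusion.} The Heyde--Brown inequality, in the form of \cite[Theorem 1]{Ha}, bounds the Kolmogorov distance between $\sum_k\xi_k/v$ and $\mathcal N(0,1)$ by an absolute constant times
\[
\Big(\sum_k\E(\xi_k/v)^4+\E(V/v^2-1)^2\Big)^{1/5}\le C\eta^{1/5}.
\]
We may assume that $\eta$ is small. By \eqref{eq:rem}, $\P(|\Xi|>\eta^{1/6}v)\le C\eta^{1/6}$. Since also $\E(\sum_k\xi_k)^2=\E V$, we conclude that
\begin{equation}\label{eq:final}
|s_N/v-1|\le C\eta^{1/4},\qquad\mathrm{Kol}\le C\eta^{1/6}.
\end{equation}
Finally $v^2\ge\sum_k\sigma_{m_k}^2$ by \eqref{eq:gk}.
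\end{proof}

\subsection{The variance bound in metric spaces}

We repeatedly use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\Gamma$ consist of $\lfloor N/2\rfloor$ indices with the largest values $f(y_i)$. Let $w$ be the average of $f(y_i)$ over $\Gamma$ minus the average over its complement. If the number $a$ separates the two groups of values, then $w\ge N^{-1}\sum_i|f(y_i)-a|\ge\delta/2$.

Put $\xi=|B\cap\Gamma|-m|\Gamma|/N$. Then $\E[S_B(f)\mid\xi]=w\xi$, so
\[
\E[h(B)\mid\xi]\ge\delta|\xi|/2 .
\]
We have $m/9\le\E\xi^2\le m/4$. Thus \eqref{eq:poinc} and \eqref{eq:holder} give $A_m\ge c\sqrt m$.

In the same way $\E[\alpha_m(B)\mid\xi]=w'\xi$ for some $w'\in\R$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma w'\le0$, and let $t=4A_m/\delta$. On the event $\{\varsigma\xi\ge t\}$, \eqref{eq:decomp} gives $\E[r_m\mid\xi]\ge A_m$. Hence
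\[
\sigma_m^2\ge A_m^2\,\P(\varsigma\xi\ge t).
\]

Suppose that $A_m\le c'm$ with $c'$ small. Since $A_m\ge c\sqrt m$, the integer $m$ is large and $t+\sqrt m\le m/5$. The probabilities $p_k=\P(|B\cap\Gamma|=k)$ satisfy
\[
\frac{p_{k+1}}{p_k}=\frac{(|\Gamma|-k)(m-k)}{(N-|\Gamma|-m+k+1)(k+1)}
=\exp\Big(O\Big(\frac{|k-m/2|+1}{m}\Big)\Big)
\]
for $|k-m/2|\le m/4$. By Chebyshev's inequality, $p_k\ge c/\sqrt m$ for some $k$ within $\sqrt m$ of the mean. Multiplying the ratios gives $p_k\ge cm^{-1/2}e^{-Ct^2/m}$ for all $k$ within $t+\sqrt m$ of the mean. Summing over the values with $t\le\varsigma\xi\le t+\sqrt m$ yields $\P(\varsigma\xi\ge t)\ge ce^{-Ct^2/m}$.
\end{proof}

\subsection{The variance bound in the cube}

In this subsection $\Delta(\nu_N)\ge\delta$ and $2\le m\le N/2$, and constants depend only on $d$ and $\delta$. After scaling by $1/2$ and adjusting $\delta$, we may assume that all $y_i$ lie in $[0,1)^d$. Some coordinate function satisfies the hypothesis of Lemma \ref{lem:tail} with $\delta/d$. Thus
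\[
A:=A_m\ge c\sqrt m .
\]
The letter $Q$ denotes a half-open dyadic subcube of $[0,1)^d$. Its side length is $\ell(Q)$, and $aQ$ is the concentric cube of side $a\ell(Q)$. Put $\lambda=m\nu_N$ and
\[
\mathcal E=\sum_Q\ell(Q)\min(1,\lambda(Q))\ge1 .
\]

\begin{lemma}\label{lem:entropy}
$\mathcal E\le CA$.
\end{lemma}

\begin{proof}
Call $Q$ heavy if $\lambda(Q)\ge1$, and light otherwise. The unit cube is heavy. The subcubes of a maximal light cube $Q$, including $Q$ itself, contribute $2\ell(Q)\lambda(Q)\le2\ell(Q)$ to $\mathcal E$, and the parent of $Q$ is heavy. Hence
\[
\mathcal E\le(1+2^d)\,\mathcal G,\qquad\mathcal G:=\sum_{Q\text{ heavy}}\ell(Q)\lambda(Q)^{1/4}\le2m .
\]

We discard two kinds of heavy cubes. Let $\beta=(2\cdot5^d)^4$. The first kind are those for which some $Q'\subset5Q$ of the same size has $\lambda(Q')>\beta\lambda(Q)$. Such a $Q'$ is heavy and arises from at most $5^d$ cubes $Q$. So the first kind contributes at most $5^d\beta^{-1/4}\mathcal G=\mathcal G/2$. The second kind are those with $\lambda(5Q)>m/2$. There are at most $2\cdot5^d$ of each size, and they contribute at most $Cm^{1/4}$.

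For $k\ge0$ let $\mathcal Q_k$ be the family of remaining heavy cubes with $2^k\le\lambda(Q)<2^{k+1}$. These satisfy $\lambda(5Q)\le\min(C2^k,m/2)$, and
\begin{equation}\label{eq:G}
\mathcal G\le Cm^{1/4}+C\sum_{k\ge0}2^{k/4}\sum_{Q\in\mathcal Q_k}\ell(Q).
\end{equation}

Fix $k$. Go through $\mathcal Q_k$ by decreasing size, and select $Q$ if the interior of $2Q$ is disjoint from the interiors of the doubles of all cubes selected before. This gives a family $\mathcal Q_k'$ of at most $m$ cubes. Every member of $\mathcal Q_k$ lies in $5Q$ for some $Q\in\mathcal Q_k'$ that is at least as large. Since $\lambda(5Q)\le C2^k$, the cube $5Q$ contains at most $C$ members of $\mathcal Q_k$ of each size. Therefore $\sum_{\mathcal Q_k}\ell(Q)\le C\sum_{\mathcal Q_k'}\ell(Q)$.

For $Q\in\mathcal Q_k'$ let $f_Q=(1-2\operatorname{dist}(\cdot,Q)/\ell(Q))_+$. The sets $\{f_Q>0\}$ are disjoint, so $\sum\pm\ell(Q)f_Q$ is $4$-Lipschitz for every choice of signs. Consequently
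\[
4A\ge\sum_{Q\in\mathcal Q_k'}\ell(Q)\,\E|S_B(f_Q)| .
\]
As $\nu_N(f_Q>0)\le1/2$, the variance of $f_Q$ under $\nu_N$ is at least $\nu_N(Q)/2$. Thus $\E S_B(f_Q)^2\ge\lambda(Q)/4$. Expectations of convex functions of a sample sum are no larger without replacement than with replacement \cite[Theorem 4]{H63}. So
\[
\E S_B(f_Q)^4\le\lambda(5Q)+3\lambda(5Q)^2\le C4^k .
\]
By \eqref{eq:holder}, $\E|S_B(f_Q)|\ge c2^{k/2}$. We obtain $\sum_{\mathcal Q_k}\ell(Q)\le C2^{-k/2}A$, and \eqref{eq:G} gives $\mathcal G\le C(m^{1/4}+A)\le CA$.
\end{proof}

Let $H$ be a uniform $(m-1)$-subset of $[N]$, and let $I$ be uniform in $H$. Define
\[
S^*=S_H+e_I,\qquad A^*=\E\|S^*\| .
\]
Thus $A^*$ is the mean cost of a sample of size $m$ in which one point occurs twice.

\begin{lemma}\label{lem:dup}
$A^*-A\ge cA/m$.
\end{lemma}

\begin{proof}
\emph{Step 1: symmetrisation.} Let $w\in[0,\infty)^N$ be a random vector with exchangeable coordinates, with sum $m$, and with at most $m$ non-zero entries. Choose $B$ uniformly among the $m$-sets containing its support. By symmetry $B$ is uniform and $\E[w\mid B]=1_B$. Jensen's inequality gives
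\begin{equation}\label{eq:jensen}
\E\Big\|\sum_iw_ie_i\Big\|\ge A .
\end{equation}
In particular $A^*\ge A$.

\emph{Step 2: moving mass along an optimal plan.} Given $(H,I)$, choose an optimal plan $\gamma(i,j)\ge0$, $i\in H$, $j\in[N]$. Its row sums are $1+1_{\{i=I\}}$, its column sums are $m/N$, and
\[
S^*=\sum_{i,j}\gamma(i,j)(e_i-e_j),\qquad\|S^*\|=\sum_{i,j}\gamma(i,j)|y_i-y_j| .
\]
Draw $(I_1,I_2)$ from $\gamma/m$. Then $I_2$ is uniform on $[N]$ and independent of $(H,I)$. Given $H$, the index $I_1$ is uniform on $H$, so $(H,I_1)$ has the law of $(H,I)$. We claim that for a sufficiently small constant $t\in(0,1)$
\begin{equation}\label{eq:split}
\E\|S^*+t(e_{I_2}-e_{I_1})\|\le A^*-\frac{tA}{4m}.
\end{equation}

To a pair $(i,j)$ with $r=|y_i-y_j|>0$ attach the dyadic cubes $Q\ni y_i$ and $Q'\ni y_j$ whose common side $\ell$ satisfies $8\sqrt d\,\ell\le r<16\sqrt d\,\ell$. Pairs with the same $(Q,Q')$ form a class. Call a pair bad if its class has $\gamma$-mass less than $t$.

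Let $(i,j)$ be a pair with $r>0$ that is not bad. Choose $0\le\gamma'\le\gamma$ of mass $t$, supported on its class. Then
\begin{align*}
S^*+t(e_j-e_i)&=\sum_{i',j'}(\gamma-\gamma')(i',j')(e_{i'}-e_{j'})\\
&\quad+\sum_{i',j'}\gamma'(i',j')\big[(e_{i'}-e_i)+(e_j-e_{j'})\big].
\end{align*}
The norm of this measure is at most
\[
\|S^*\|-t(r-2\sqrt d\,\ell)+2t\sqrt d\,\ell\le\|S^*\|-tr/2 .
\]
The final bound also holds when $r=0$. For a bad pair the norm is at most $\|S^*\|+tr$.

Each $Q$ is the first cube of at most $C$ classes. It can be one only if it contains some $y_i$ with $i\in H$, an event of probability at most $\min(1,\lambda(Q))$. Hence
\[
\E\sum_{(i,j)\text{ bad}}\gamma(i,j)|y_i-y_j|\le Ct\,\mathcal E .
\]
The left side of \eqref{eq:split} is therefore at most $A^*-tA^*/(2m)+Ct^2\mathcal E/m$. Now \eqref{eq:split} follows from Lemma \ref{lem:entropy} and $A^*\ge A$.

\emph{Step 3: a convex combination.} We have the identity
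\[
S_H+\frac{e_I+te_{I_2}}{1+t}
=\frac1{1+t}\big[S^*+t(e_{I_2}-e_{I_1})\big]+\frac t{1+t}\big[S_H+e_{I_1}\big].
\]
The weights on the left are exchangeable, sum to $m$, and are supported on $H\cup\{I_2\}$. So \eqref{eq:jensen} applies to them. The last bracket has mean norm $A^*$. Together with \eqref{eq:split} this gives $A\le A^*-tA/(4m(1+t))$.
\end{proof}

Let $P$ be a symmetric stochastic $N\times N$ matrix with zero diagonal. Write
\[
|P|^2=\sum_{i,j}P_{ij}^2,\qquad\disp(P)=\frac1N\sum_{i,j}P_{ij}|y_i-y_j| .
\]

\begin{lemma}\label{lem:kernel}
For every such $P$,
\[
A^*-A\le\frac{2|P|}{m}\,\sigma_m+\disp(P)+C\,\frac{\sqrt m\,|P|}{N}.
\]
\end{lemma}

\begin{proof}
For a uniform $k$-subset $E$ put $\chi(E)=\sum_{i,j\in E}P_{ij}$, and let $p_l=(k)_l/(N)_l$. The numbers $w_{ij}=P_{ij}-1/(N-1)$, $i\ne j$, have zero row sums, and $\chi-\E\chi=\sum_{i\ne j\in E}w_{ij}$. Expanding the products shows that $\chi-\E\chi$ is orthogonal to all affine functions, and that
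\begin{equation}\label{eq:chi}
\E\chi=Np_2,\qquad\Var\chi=2(p_2-2p_3+p_4)\sum_{i\neq j}w_{ij}^2\le2p_2|P|^2 .
\end{equation}

Now draw $(I,I')$ from $P/N$, and then a uniform $(m-2)$-subset $E$ of $[N]\setminus\{I,I'\}$. Denote the corresponding expectation by $\widetilde\E$. The set $E\cup\{I,I'\}$ has density $\chi/\E\chi$ with respect to the uniform law on $m$-subsets. By \eqref{eq:decomp} and \eqref{eq:chi} with $k=m$,
\[
\widetilde\E\|S_E+e_I+e_{I'}\|-A=\frac{\E[r_m(\chi-\E\chi)]}{\E\chi}\le\frac{2|P|}m\,\sigma_m .
\]
Replacing $e_{I'}$ by $e_I$ changes the expectation by at most $\disp(P)$. It remains to compare $\widetilde\E\|S_E+2e_I\|$ with $A^*$.

From now on expectations without a tilde refer to the uniform law on pairs $(E,I)$ with $|E|=m-2$ and $I\notin E$. Under this law $\E\|S_E+2e_I\|=A^*$. The law of $(E,I)$ under $\widetilde\E$ has density
\[
\omega=\frac{1-\sum_{j\in E}P_{Ij}}{1-p},\qquad p=\frac{m-2}{N-1}\le\frac12 .
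\]
The difference of the two means therefore equals
\[
\Cov\big(\omega,\|S_E+2e_I\|-\|S_E\|\big)+\Cov\big(\E[\omega\mid E],\|S_E\|\big).
\]
Given $I$, the density $\omega$ has mean $1$ and the indicators $1_{\{j\in E\}}$ are negatively correlated. So $\Var\omega\le Cm|P|^2/N^2$. The second argument of the first covariance is bounded by $2\sqrt d$. Next,
\[
\E\Big[\sum_{j\in E}P_{Ij}\ \Big|\ E\Big]=\frac{m-2-\chi(E)}{N-m+2}.
\]
By \eqref{eq:chi}, the standard deviation of $\E[\omega\mid E]$ is thus at most $Cm|P|/N^2$. That of $\|S_E\|$ is at most $C\sqrt m$ by \eqref{eq:poinc}. Both covariances are therefore at most $C\sqrt m|P|/N$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $c_1$ be the constant of Lemma \ref{lem:dup}, and assume $m^2u\le c_2N^2$ with $c_2$ to be chosen small. Since $A\ge c\sqrt m$,
\begin{equation}\label{eq:small}
\frac{\sqrt{mu}}N\le\sqrt{\frac{c_2}m}\le C\sqrt{c_2}\,\frac Am .
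\end{equation}
We construct $P$ with
\begin{equation}\label{eq:P}
|P|^2\le Cu,\qquad\disp(P)\le\frac{c_1A}{4m},
\end{equation}
where $C$ does not depend on $c_2$.

\emph{Case $J\le m$.} Group the indices by the value of $y_i$. Since $J<N$, some group has at least two elements. Add all singletons to one such group. Let $P$ move each index to a uniformly chosen other member of its group. A group of size $n$ contributes $n/(n-1)\le2$ to $|P|^2$, so $|P|^2\le2J$. Only pairs involving a former singleton contribute to the displacement. Thus $\disp(P)\le2\sqrt d\,J/N$, and \eqref{eq:P} follows from \eqref{eq:small}.

\emph{Case $J>m$.} Number the points in dyadic order. For an integer $k\ge1$ let $n=\lfloor N/(2^{kd}m)\rfloor$. We choose $k$ below, depending only on $d$ and $\delta$, and then take $c_2$ so small that $n\ge1$. Put $P_{ij}=1/(2n)$ if the cyclic distance of $i$ and $j$ lies in $\{1,\dots,n\}$, and $P_{ij}=0$ otherwise. Then $|P|^2=N/(2n)\le2^{kd}m$.

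If $y_i\neq y_j$ and $Q$ is the largest dyadic cube containing $y_i$ but not $y_j$, then $|y_i-y_j|\le2\sqrt d\,\ell(Q)$. A cyclic shift by at most $n$ moves at most $\min(N\nu_N(Q),n)$ indices out of $Q$. Hence
\[
\disp(P)\le\frac{2\sqrt d}m\sum_Q\ell(Q)\min(\lambda(Q),2^{-kd}).
\]
The cubes of side larger than $2^{-k}$ contribute at most $k2^{-k}$ to this sum. The $2^{kd}$ cubes that lie $k$ generations below a cube $Q_0$ contribute at most $2^{-k}\ell(Q_0)\min(\lambda(Q_0),1)$. By Lemma \ref{lem:entropy},
\[
\disp(P)\le2\sqrt d\,2^{-k}(k+\mathcal E)/m\le Ck2^{-k}A/m .
\]
A large constant $k$ gives \eqref{eq:P}.

\emph{Conclusion.} By \eqref{eq:small} and \eqref{eq:P}, the last term in Lemma \ref{lem:kernel} is at most $c_1A/(4m)$ if $c_2$ is small. Lemmas \ref{lem:dup} and \ref{lem:kernel} then give $2|P|\sigma_m\ge c_1A/2$. This is the first inequality.

Let $\eps>0$ be a small constant. If $A^2\ge\eps m\log u$, the second inequality follows from the first. Otherwise $A\le\sqrt\eps\,m$, and Lemma \ref{lem:tail} gives $\sigma_m^2\ge cmu^{-C\eps}\ge cmu^{-1/2}$, which suffices.

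For $d=1$ we have $h(B)=\int_0^1|S_B([0,t])|\,dt$, so $A\le\sqrt m$. Lemma \ref{lem:tail} gives $\sigma_m^2\ge cm$ for $m_0\le m\le N/2$, where $m_0$ is a constant. For $2\le m<m_0$ the first inequality applies, because $2\le cN$ with $c$ small forces $N$ to be large.
\end{proof}

\subsection{The explicit limit in dimension one}

\begin{proof}[Proof of Theorem \ref{thm:grid}(ii)]
Let $F_N$ be the distribution function of $\nu_N$. Almost surely $F_N\to F$ at all continuity points of $F$, and $M/N\to0$ because $\mu$ is non-atomic. For a uniform $m$-subset $B$ put $\xi_t=S_B([0,t])$. This is a centred hypergeometric variable, and $h(B)=\int_0^1|\xi_t|\,dt$.

\emph{The variance.} Fix a realisation with the two properties above, and let $m=m(N)$ be any sequence in $[N^{1/4},M]$. By the central limit theorem for the multivariate hypergeometric law, $(\xi_s,\xi_t)/\sqrt m\Rightarrow(\mathbb B(F(s)),\mathbb B(F(t)))$ for almost all $s,t$. The fourth moments are bounded by \eqref{eq:poinc}. Therefore
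\[
\Var(h)/m\to\tau^2:=\Delta(\nu)^2\Var\zeta>0 .
\]
By symmetry, the linear part of $|\xi_t|$ is a multiple of $\xi_t$. Its norm is $|\E[\xi_t|\xi_t|]|/\|\xi_t\|_2\le\|\xi_t\|_2$. This is $o(\sqrt m)$, since the limit law is either symmetric and non-degenerate or zero. Integrating over $t$ gives $\|\alpha_m(B)\|_2=o(\sqrt m)$, that is, $N^{-1}\sum_i\alpha_m(i)^2\to0$. As the sequence $m(N)$ was arbitrary, both limits are uniform on $[N^{1/4},M]$.

Now use the notation of the proof of Proposition \ref{prop:clt}. The blocks of size below $N^{1/4}$ contain $o(N)$ indices, and $|\alpha_m(i)|\le1$ for all $m$ and $i$. By convexity, $N^{-1}\sum_i\bar\alpha_k(i)^2\to0$ uniformly over the $k$ with $n_{k+1}\ge\eps N$. The other blocks contain at most $\eps N+M$ indices. With \eqref{eq:gk} this shows $v^2/N\to\tau^2$. Hence $\eta\to0$, and \eqref{eq:final} gives $Z_N\Rightarrow\mathcal N(0,1)$ and $s_N^2/N\to\tau^2$ almost surely.

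\emph{The mean.} A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. For a sum of independent centred variables, the Wasserstein distance to the centred normal law of the same variance is at most the sum of the third absolute moments divided by the variance \cite{Go}. For $\xi_t$ this ratio is at most $1$. Put
\[
\phi(x)=\E|\mathbb B(x)|=\E|\mathcal N(0,1)|\sqrt{x(1-x)},\qquad\kappa_N=\int_0^1\phi(F_N(t))\,dt .
\]
Then $|A_m-\kappa_N\sqrt{m(N-m)/(N-1)}|\le1$. With $m_G=\#\{i:X_i\in G\}$ we obtain
\[
b_N=\kappa_N\sum_G\sqrt{m_G}+O(K+\sqrt M)=\kappa_N\sqrt N\sum_G\sqrt{\mu(G)}+o_P(\sqrt N),
\]
where the second step uses $\E|\sqrt{m_G}-\sqrt{N\mu(G)}|\le1$.

Let $\bar F=\E F_N$. From $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$ we get $\E|\phi(F_N(t))-\phi(\bar F(t))|\le N^{-1/2}$. Moreover $F(t-1/K)\le\bar F(t)\le F(t+1/K)$, and $\phi$ is a difference of bounded monotone functions. Hence $\int_0^1|\phi(\bar F)-\phi(F)|\,dt\le C/K$. It follows that $\kappa_N=\Delta(\nu)\E\zeta+O_P(1/K)$. Likewise
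\[
\Delta(\nu_N)=2\int_0^1F_N(1-F_N)\,dt=\Delta(\nu)+O_P(1/K).
\]
Since $\sum_G\sqrt{\mu(G)}\le\sqrt K$, we conclude that
\[
\sqrt N\,\Wh=\frac{b_N+s_NZ_N}{\sqrt N\,\Delta(\nu_N)}
=\E[\zeta]\sum_G\sqrt{\mu(G)}+\sqrt{\Var\zeta}\;Z_N+o_P(1).\qedhere
\]
\end{proof}

\subsection{Sharpness of the logarithmic threshold}

\begin{proof}[Proof of Theorem \ref{thm:polish}(iii)]
Let $\eps_j=2^{-j}$, and let $\tau_j$ be the average of $\delta_0$, $\delta_{\eps_j}$ and the uniform law on $[0,\eps_j]$. We take
\[
\Y=\prod_{j\ge1}[0,\eps_j]^{d_j},\qquad\nu=\bigotimes_{j\ge1}\tau_j^{\otimes d_j},
\]
with the supremum metric. This space is compact and has diameter $1/2$, so $y_i=Y_i$. We choose the dimensions $d_j$ and sample sizes $N_j$ inductively, starting from $d_1=N_1=1$.

Suppose that $d_1,\dots,d_{j-1}$ have been chosen. Divide the box formed by the first $j-1$ factors into $n$ grid cells of diameter at most $\eps_j/2$. Let $p>0$ be the smallest probability of a cell. Call an index set \emph{typical} if its empirical frequency of every cell is within $p/(4n^2)$ of the probability of that cell.

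The empirical measures of two typical sets can be coupled so that the first $j-1$ factors move by at most $\eps_j$. To see this, route the differences of the cell frequencies along a spanning tree of the graph of touching cells. Each edge carries mass at most $p/(2n)$. Each cell therefore sends out at most $p/2$, which is less than it holds. So mass moves only within a cell or between touching cells.

The partition $\mathcal P$ is independent of the $Y_i$. By Hoeffding's inequality, for large $N$ all blocks and their complements are typical, except with probability at most
\[
4Nn\exp\big(-m_Np^2/(8n^4)\big).
\]
Since $\limsup m_N/\log N=\infty$, we can choose $N_j>N_{j-1}$ for which this is at most $1/j$. We then choose $d_j$ with $N_j^2(7/9)^{d_j}\le1/j$. In each coordinate of the $j$-th factor, two observations sit at opposite endpoints with probability $2/9$. So with probability at least $1-1/j$, any two of $Y_1,\dots,Y_{N_j}$ are at distance at least $\eps_j$.

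Let $N=N_j$. The factors from the $j$-th onwards have diameter at most $\eps_j$. On the intersection of the two events we therefore have $\W(\nu_B,\nu_{[N]\setminus B})=\eps_j$ for every $B\in\mathcal P$. As $\nu_B-\nu_N=(1-|B|/N)(\nu_B-\nu_{[N]\setminus B})$,
\[
T_N=\eps_j\sum_{B\in\mathcal P}|B|\,(1-|B|/N)
\]
with probability at least $1-2/j$. The right side is deterministic.

Let $\eta_j$ be the conditional probability that $T_N$ differs from this value, given the predictors and $\nu_N$. Then $\eta_j\to0$ in probability. Conditionally, $Z_N$ has mean $0$ and variance at most $1$, and it takes a single value $z_j$ with probability at least $1-\eta_j$. By Cauchy--Schwarz, $(1-\eta_j)|z_j|\le\sqrt{\eta_j}$. Hence $Z_{N_j}\to0$ in probability.
\end{proof}

\end{document}
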